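# The Exact Error of Lattice Approximation for Planar Gaussian Fields with Edges

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** We find the speed of lattice approximation for the planar Gaussian field driven by $-\Delta+a^2$ and clamped along an edge. The fields are evaluated on a smooth test function and coupled as in Simon's construction. For a piecewise smooth closed edge without cusps, the mean square error at spacing $h$ has exact order $h$ unless a boundary moment vanishes. This moment never vanishes for a nonzero nonnegative test function supported in the region, so the order $h^2$ stated by Pinheiro cannot hold. For a smooth open edge, thickened by $bh$ with $b\ge1$ fixed, the exact order is $h\log(1/h)$ unless two tip coefficients vanish. In both cases no function of the lattice free field attains a better order. When the normal directions are irrational (almost everywhere on a closed edge, at the tips of an open one), we compute the leading constants, and also the leading error in the covariance. The lattice acts as a displacement of the edge by an explicit function of its direction, which has a logarithmic cusp at every rational direction.

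## 1 Introduction

Two questions arise when a random image with an edge is replaced by a digital one. The practical question is how much is lost at a given resolution. The theoretical question is which edge the digital field actually has, since a staircase of pinned sites need not act like the curve from which it was drawn.

Pinheiro [12] modelled such images by the field $(-\Delta+a^2)\phi=\eta$, with $\eta$ white noise, under Dirichlet conditions on a curve. Adapting Simon [14], he obtained convergence of the lattice fields. For an open curve this is done by removing an $\epsilon$-neighborhood of it ([12], Theorem 5.1), and no rate is given. For a closed curve, Theorem 6.2 of [12] states that the convergence has order $h^2$. The argument given there estimates the free field only, and leaves out the projections that create the edge.

Some related results are available. Thomée [15] bounded the error of elliptic difference schemes on smooth regions by $O(h^{1/2})$ in the energy norm. This is essentially our upper bound for a smooth closed edge. Cipriani, Dan and Hazra [1] proved convergence of the membrane model, which is the case $a=0$. Müller, Schweiger and Süli [11] obtained optimal orders for biharmonic schemes on a cube.

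Exact boundary corrections are known for second order problems. Siegmund [13] found them for one-dimensional random walks. On curved boundaries they were obtained by Gobet and Menozzi [5] for Gaussian steps, and by Jiang and Kennedy [6] for steps uniform in a disc. No arithmetic enters those problems. For lattice walks, Kennedy [7] gave simulations and a conjecture. We know of no earlier determination of the leading term for a fourth order lattice field on a curved region, or near the tips of an open edge.

Our first main result, Theorem 5.1, is a lower bound. In the coupling of [12], and apart from degenerate test functions, every approximation built from the lattice free field has mean square error at least of order $h$ for a closed edge, and at least of order $h\log(1/h)$ for an open edge. This covers every choice of pinned sites and of $\epsilon$. The schemes of [12] attain these orders, with $\epsilon=h$ in the open case.

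Our second main result, Theorem 5.2, gives the leading constants when the normals are irrational. In particular, to first order the lattice covariance is that of a region enlarged by $\gamma(n)h$ at a boundary point with unit normal $n$, where

$$\gamma(n)=\frac2\pi\int_0^\infty\log\frac{\tau^2}{4\sin^2(n_1\tau/2)+4\sin^2(n_2\tau/2)}\,\frac{d\tau}{\tau^2}.\tag{1}$$

This statement involves no coupling. The number (1) is twice Siegmund's overshoot integral for the walk with steps $\pm n_1,\pm n_2$.

**Notation**

- $L_h=h\mathbb Z^2$, and $\Delta_h$ is the five-point Laplacian, which also acts on functions on $\mathbb R^2$
- $A=-\Delta+a^2$ and $A_h=-\Delta_h+a^2$, with $a\ge0$
- $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2$, while $\langle v,z\rangle_h=h^2\sum_{L_h}vz$
- $\hat v(\xi)=\int v(x)e^{i\xi\cdot x}dx$, and $m(hD)$ multiplies $\hat v$ by $m(h\xi)$
- $Z=[-\pi,\pi]^2$, $P_h=1_Z(hD)$, and $e_k(x)=e^{2\pi ik\cdot x/h}$
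- $I_h$ is band-limited interpolation, an isometry of $\ell^2(L_h)$ onto the range of $P_h$
- $p(\xi)=4\sin^2(\xi_1/2)+4\sin^2(\xi_2/2)$, and $\theta=1_{(0,\infty)}$

The proof has three steps. Step 1 (Section 3) solves the problem of a straight edge by Wiener–Hopf factorization. Step 2 (Section 4) carries approximate solutions of that problem along the curve. Direction-dependent boundary layers of this kind are familiar in homogenization [4]. Here a Hardy inequality lets us use them without Diophantine conditions, and up to the tips. Step 3 (Section 5) computes the errors, using the asymptotic orthogonality of the aliases of a layer. Section 2 fixes the setting and Section 6 lists open questions. Proofs are in Appendix A, and the classical results we quote are in Appendix B.

## 2 The Basic Framework

**Definition 2.1** *We consider two kinds of region.*

(C) *Closed edge: $\Lambda$ is a bounded region whose boundary consists of finitely many disjoint piecewise $C^\infty$ Jordan curves. It lies on one side of each curve, and all its angles are in $(0,2\pi)$. Put $\lambda_h=h$ and $N=1$.*

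(O) *Open edge: $\Lambda=(0,1)^2\setminus c$, where $c$ is a compact simple $C^\infty$ arc in the open square. Put $\lambda_h=h\log(1/h)$ and $N=2$.*

The corners and the two tips of $c$ are called *vertices*. We add vertices, if necessary, so that they cut $\partial\Lambda$ into simple smooth arcs, called *sides*. The arc $c$ has two *faces* and every other side has one. On each face, $n=n(y)$ is the unit normal pointing into $\Lambda$. We write $\rho$ for the distance to $\partial\Lambda$ and $r$ for the distance to the vertices.

**Definition 2.2** *In case (C), a margin is a function $b\ge0$ that is continuous on each closed side. In case (O), it is zero on the boundary of the square and a constant $b\ge1$ on $c$. With $y(x)$ a nearest boundary point, set*

$$\Lambda_h=\{x\in L_h\cap\Lambda:\ \rho(x)>h\,b(y(x))\}.$$

The lattices of [12] correspond to $b=0$ in case (C), and to $\epsilon=bh$ in case (O).

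**Definition 2.3** *For real $f\in C_0^\infty(\mathbb R^2)$, let $u\in H_0^2(\Lambda)$ solve $A^2u=f$ in $\Lambda$. Let $u_h$ vanish off $\Lambda_h$ and solve $A_h^2u_h=f$ on $\Lambda_h$. With $\eta$ a standard white noise, set*

$$\phi_\Lambda(f)=\eta(Au),\qquad\phi_{\Lambda,h}(f)=\eta(I_hA_hu_h).$$

**Note:** For $a>0$ these are, up to normalization, the fields compared in [12]. The free fields there are $\eta(A^{-1}f)$ and $\eta(I_hA_h^{-1}f)$. The Dirichlet projection makes $f$ orthogonal, in the norm $\|A^{-1}\cdot\|$, to the distributions supported off $\Lambda$. It thus replaces $f$ by $A^2u$, with $u$ extended by zero. The same holds on the lattice.

We study

$$V=\operatorname{Var}\phi_\Lambda(f),\qquad V_h=\operatorname{Var}\phi_{\Lambda,h}(f),\qquad E_h=E\big(\phi_{\Lambda,h}(f)-\phi_\Lambda(f)\big)^2.$$

The whole lattice free field generates the same $\sigma$-algebra as the variables $\eta(P_hv)$, $v\in L^2$. The least mean square error of any random variable measurable with respect to this $\sigma$-algebra is

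$$E_h^*=\|(1-P_h)Au\|^2\le E_h.$$

All the answers depend on $f$ only through the boundary value $g$ of $\Delta u$ on each face.

**Lemma 2.1**

(i) *Away from the vertices, $u$ is smooth up to each face, and $|\nabla^ju|\le C_jr^{\alpha-j}$ for all $j\ge0$. Here $3/2<\alpha<2$ in case (C), and $\alpha=3/2$ in case (O).*

(ii) *In case (O), each tip $v$ has a coefficient $\kappa_v$ such that $g=\pm\kappa_vr^{-1/2}+O(r^{-1/4})$ on the two faces near $v$. On the sides of the square, $g=O(r^{-1/4})$.*

(iii) *In case (O), each $\kappa_v$ is a nonzero linear functional of $f$. In case (C), $g\not\equiv0$ whenever $f\ge0$ and $f\not\equiv0$ on $\Lambda$.*

**Definition 2.4** *Let $\nu$ be the finite measure $g^2ds$ on $\partial\Lambda$ in case (C), and $\sum_v\kappa_v^2\delta_v$ in case (O). Condition (I) holds if, for $\nu$-almost every $y$, the normal $n(y)$ is not parallel to a nonzero integer vector.*

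**Note:** Condition (I) holds for every $f$ if the closed edge is strictly convex or analytic. It also holds for all but countably many rotations of any region of type (C). For an open edge it suffices that both tip tangents have irrational slope.

Our stability estimate is the following Hardy inequality.

**Lemma 2.2** *For small $h$, every $z$ supported on $\Lambda_h$ satisfies $\|(h+\rho)^{-2}z\|_h\le C\|A_hz\|_h$.*

## 3 Lattice Approximation near a Straight Edge

We begin with the properties of the displacement (1).

**Lemma 3.1** *The function $\gamma$ is positive and continuous on the unit circle. If $k\in\mathbb Z^2$ is primitive and $n$ makes an angle $\beta\to0$ with $n_0=k/|k|$, then*

$$\gamma(n)=\gamma(n_0)-\frac{2}{\pi|k|}\,|\beta|\log\frac1{|\beta|}+O(|\beta|).$$

On functions of $t=n\cdot x/h$, the operator $h^2\Delta_h$ becomes

$$D_nW(t)=\sum_{i=1}^2\big[W(t+n_i)+W(t-n_i)-2W(t)\big].$$

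Near the edge $u$ is close to $g\rho^2/2$, which suggests the next definition.

**Definition 3.1** *Fix $n$ and $b\ge0$. A real smooth function $W$ is admissible if its support lies in $(b,\infty)$ and $W(t)=t^2/2$ for large $t$. Define the odd function*

$$\psi(\tau)=b\tau-\frac{2\tau}\pi\ \mathrm{p.v.}\!\int_0^\infty\log\frac{x^2}{p(xn)}\,\frac{dx}{x^2-\tau^2}.\tag{2}$$

*Let $w$ be the function for which $w-\theta\in L^2(\mathbb R)$ has Fourier transform $i(e^{i\psi}-1)/\tau$.*

The logarithm in (2) is smooth near $0$. Hence so is $\psi$, and $w$ is well defined.

**Lemma 3.2** *Every admissible $W$ satisfies*

$$\int\big[(D_nW)^2-\theta\big]dt=b-\gamma(n)+\|D_nW-w\|^2.\tag{3}$$

*The infimum of $\|D_nW-w\|$ over admissible $W$ is zero. Moreover, $D_nw=0$ on $(b,\infty)$ and $w=0$ on $(-\infty,b-1)$.*

We shall not need any regularity of $w$, because smooth substitutes suffice. In the next lemma $n$, $b$ and $w$ are those of the boundary point $y$, and norms are taken in $t$.

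**Lemma 3.3** *For every $\delta>0$ there are functions $W,q_1,q_2$ of $(y,t)$, smooth over each closed side, and a number $M_0$, such that for all $y$:*

(i) *$W(y,\cdot)$ is admissible and equals $t^2/2$ for $t\ge M_0$, while $q_1,q_2$ vanish unless $b-1<t<M_0$;*

(ii) *$D_n^2W=D_nq_1+(1+t)^{-2}q_2$ for $t>b$;*

(iii) *$\|q_1\|$, $\|q_2\|$ and $\|D_nW-w\|$ are less than $\delta$.*

Since $D_{-n}=D_n$, we use the same functions on both faces of $c$.

## 4 Boundary Layers along a Curved Edge

Near a face we write $x=y+ht\,n(y)$.

**Definition 4.1** *A profile is a function $F(y,t)$ that vanishes for $|t|\ge M$, for some $M$, and is smooth over each closed side, except possibly for a jump at $t=0$. Its layer is*

$$[F]_h(x)=\chi_h(x)\sum_{\rm faces}g(y)F(y,t).$$

*Here $\chi_h$ is a smooth function of $r/h$ that vanishes for $r\le Rh$ and equals $1$ for $r\ge2Rh$, with $R$ large compared with $M$. Put $F^\sharp=F$ in case (C), and $F^\sharp(y,t)=F(y,t)-F(y,-t)$ in case (O).*

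We write $\Phi_h\approx\Phi'_h$ when $\|\Phi_h-\Phi'_h\|^2=o(\lambda_h)$. In both cases

$$h^{2\alpha-2}=o(\lambda_h),\tag{4}$$

so the choice of $R$ does not matter up to $\approx$.

The following lemma computes the semiclassical measure of a layer, in the sense of [3], and separates its aliases.

**Lemma 4.1** *Let $F_1,F_2$ be profiles. Let $m$ be bounded, and continuous off the lines $\xi_i\in\pi+2\pi\mathbb Z$. Then*

$$\lambda_h^{-1}\big\langle m(hD)[F_1]_h,[F_2]_h\big\rangle\to\frac1{2\pi}\iint m(\tau n)\,\widehat{F_1^\sharp}\,\overline{\widehat{F_2^\sharp}}\,d\tau\,d\nu,$$

*with the transforms taken in $t$. Under (I), $\langle m(hD)[F_1]_h,e_k[F_2]_h\rangle=o(\lambda_h)$ for each $k\in\mathbb Z^2\setminus\{0\}$.*

**Lemma 4.2** *Let $\Phi_h\in C_0^\infty(\mathbb R^2)$. Suppose that, for a smooth profile $H$, the function $h^4\Delta^2\Phi_h$ equals $\chi_h\sum_{\rm faces}g^2H$ up to an error $o(\lambda_h)$ in $L^1$. Then $h^2\sum_{L_h}\Phi_h-\int\Phi_h$ is $O(\lambda_h)$. Under (I) it is $o(\lambda_h)$.*

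Now fix $\delta$ and take $W$ from Lemma 3.3. Define $U_h\in C_0^\infty(\Lambda)$ by

$$U_h=\chi_h\,u\,\frac{2W(y,t)}{t^2},\qquad t=\rho/h.$$

It vanishes on $L_h\setminus\Lambda_h$. Set $F=D_nW$, $G=-Au$ and $\Psi_h=-A_hU_h$, the last as a function on $\mathbb R^2$.

**Lemma 4.3** *We have*

$$\Psi_h-G\approx[F-\theta]_h,\qquad h^4\Delta^2\Psi_h\approx[\partial_t^4F]_h,\tag{5}$$

*and $\|A_h(u_h-U_h)\|_h^2=O(\lambda_h)$. Under (I), with $C_0$ independent of $\delta$,*

$$\limsup_{h\to0}\lambda_h^{-1}\|A_h(u_h-U_h)\|_h^2\le C_0\delta^2.\tag{6}$$

## 5 The Error of Lattice Approximation for Fields with Edges

**Theorem 5.1** *For every region and margin of Definitions 2.1 and 2.2, and every test function $f$,*

$$\lim_{h\to0}\frac{E_h^*}{\lambda_h}=\frac{N^2}{\pi^2}\int\max(|n_1|,|n_2|)\,d\nu,\qquad E_h=O(\lambda_h).$$

*If $\nu\ne0$, both errors therefore have exact order $h$ in case (C), and exact order $h\log(1/h)$ in case (O).*

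**Note:** Let $\Lambda$ be the inside of the closed curve in Theorem 6.2 of [12], and let $f\ge0$ be a nonzero test function supported there. By Lemma 2.1(iii), $\nu\neq0$. So that theorem fails, whether its order $h^2$ refers to $E_h$ or to $E_h^{1/2}$. Since $E_h^*$ does not depend on the pinned sites, the lower bound in case (O) applies to Theorem 5.1 of [12] with any $\epsilon=\epsilon(h)$.

**Theorem 5.2** *Assume also (I). With $\psi$ given by (2) and $T=\pi/\max(|n_1|,|n_2|)$,*

$$\lim_{h\to0}\frac{V_h-V}{\lambda_h}=N\int(\gamma(n)-b)\,d\nu,\qquad\lim_{h\to0}\frac{E_h}{\lambda_h}=\int K_N(n,b)\,d\nu,$$

*where*

$$K_1=\frac2\pi\left[\int_0^T\frac{1-\cos\psi}{\tau^2}\,d\tau+\frac1T\right],$$

$$K_2=\frac4\pi\left[\int_0^T\frac{(1-\cos\psi)^2}{\tau^2}\,d\tau+\int_T^\infty\frac{1+\cos^2\psi}{\tau^2}\,d\tau\right].$$

**Note:** Covariances follow by polarization. For a closed edge satisfying (I) with $\nu\neq0$, the two theorems give $\lim E_h/E_h^*\ge2$ for every margin.

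The formula for the variance has two consequences that do not depend on the coupling.

**Corollary 5.1** *In case (C), suppose that the normal is irrational at almost every boundary point.*

(i) *Let $b=0$ and $\nu\neq0$. Under any couplings of the two fields,*

$$\liminf_{h\to0}h^{-2}E\big(\phi_{\Lambda,h}(f)-\phi_\Lambda(f)\big)^2\ge\frac1{4V}\Big(\int\gamma\,d\nu\Big)^2>0.$$

(ii) *The relation $V_h=V+o(h)$ holds for all test functions if and only if $b=\gamma(n)$.*

Thus exactly one margin removes the first order bias. By Lemma 3.1, even for a disc this margin fails to be differentiable on a dense set.

**Note:** Condition (I) cannot be dropped from Theorem 5.2. On the unit square with $1/h$ an integer, the margins $b=0$ and $b=1/2$ define the same lattice.

## 6 Future Research: Other Pinned Sets and the Second Term

A margin describes a special kind of pinned set. We do not know whether a more irregular set can bring $E_h/E_h^*$ below $2$ on a strictly convex edge. We also have no rate for the remainder in Corollary 5.1(ii). Lemma 4.2 concerns weighted counts of lattice points, so one may expect that remainder to be related to the Gauss circle problem.

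## Appendix A: Proofs

**Proof of Lemma 2.1**

Away from the vertices, use elliptic regularity. At the vertices, use Theorem B.1. In case (C) take $\beta$ slightly above $1/2$, so that there are no singular terms. In case (O) take $\beta=3/4$. Then the only singular terms are the multiples of $S_1$ and $S_2$ at the tips. On the faces, $\Delta S_1=0$ and $\Delta S_2=\pm2r^{-1/2}$. This proves (i) and (ii).

If $u$ is a cutoff of $S_2$ in the straightened coordinates, then $\kappa_v\ne0$ and $A^2u=O(r^{-3/2})$. This right side can be approximated by test functions in the norm $\|r^{5/4}\cdot\|$, in which $\kappa_v$ is continuous. So $\kappa_v$ is a nonzero functional.

In case (C), suppose that $f\ge0$ and $g\equiv0$. Then $A(Au)\ge0$, the function $Au$ vanishes on the sides, and $Au=o(r^{-1/2})$. All angles are less than $2\pi$, so the Phragmén–Lindelöf principle gives $Au\ge0$. But $\int e^{ax_1}Au=0$. Hence $Au=0$, and $f=0$ on $\Lambda$. □

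**Proof of Lemma 2.2**

We first check that

$$\int v^2\rho^{-4}\le C\int|\nabla^2v|^2,\qquad v\in H_0^2(\Lambda).\tag{A.1}$$

Take $v\in C_0^\infty(\Lambda)$. Far from the boundary, use Friedrichs' inequality. Where the nearest boundary point is interior to a side, integrate Hardy's inequality $\int_0^{t_0}v^2t^{-4}\le\frac{16}9\int_0^{t_0}(v'')^2$ over the normals. At the remaining points $\rho=r$. Each small circle about a vertex meets $\partial\Lambda$, where $v$ and $\nabla v$ vanish, so two applications of Poincaré's inequality on these circles finish (A.1).

Within distance $Ch$ of every boundary point there are three non-collinear sites outside $\Lambda_h$. Along a Jordan curve this follows from the exterior cone condition. Along $c$, both ends of each lattice bond met by $c$ lie outside $\Lambda_h$, because $b\ge1$. A subarc of diameter $3h$ meets two bonds that are not on one line, which gives the three sites.

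A function on a block of sites with zero second differences is affine. Equivalence of norms on blocks of bounded size therefore gives

$$\|z1_{\{\rho\le4h\}}\|_h\le Ch^2\|\nabla_h^2z\|_h.$$

Consequently $z'=z1_{\{\rho>4h\}}$ satisfies $\|\nabla_h^2z'\|_h\le C\|\nabla_h^2z\|_h$.

Let $v$ be the tensor cubic spline with B-spline coefficients $z'$. Then $v\in H_0^2(\Lambda)$ and $\|\nabla^2v\|\le C\|\nabla_h^2z'\|_h$. By local linear independence, $h^2z'(x)^2$ is at most $C$ times the integral of $v^2$ over a cell adjacent to $x$. Apply (A.1), and note that $\|\nabla_h^2z\|_h=\|\Delta_hz\|_h\le\|A_hz\|_h$. □

**Proof of Lemma 3.1**

We have $p(\tau n)<\tau^2$ for $\tau\ne0$, so $\gamma>0$. The integrand of (1) is uniformly bounded near $0$. Also

$$4\sin^2(n_i\tau/2)\le p(\tau n)\le8,$$

where we may choose $|n_i|\ge2^{-1/2}$. Thus $\log p(\tau n)$ is bounded in $L^2$ of unit intervals, uniformly in $n$ and in the interval. Continuity follows by uniform integrability.

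Put $\ell=2\pi|k|$, $\epsilon=\tan\beta$ and $P(s,v)=p(sn_0+vn_0^\perp)$. The function $P$ has period $\ell$ in $s$, and

$$\gamma(n)=\frac{2\cos\beta}\pi\int_0^\infty\log\frac{s^2(1+\epsilon^2)}{P(s,\epsilon s)}\,\frac{ds}{s^2}.$$

For $|s|\le\ell/2$ and small $v$, write $\log P=\log(s^2+v^2)+Q(s,v)$. Here $Q$ is $C^{1,1}$ and $Q(-s,-v)=Q(s,v)$.

Compare the integral with its value at $\epsilon=0$, and fix a small $c_0>0$. The range $s<\ell/2$ changes it by $O(|\epsilon|)$, since $\nabla Q(0)=0$. So does the range $s>c_0/|\epsilon|$, by the bound on unit intervals.

Consider the period centered at $j\ell$, with $1\le j\le c_0/|\epsilon|$. On it $\epsilon s=v_j+O(|\epsilon|)$, where $v_j=\epsilon j\ell$. We have

$$\int_{-\ell/2}^{\ell/2}\log\Big(1+\frac{v^2}{s^2}\Big)ds=2\pi|v|+O(v^2),\qquad\int_{-\ell/2}^{\ell/2}\big[Q(s,v)-Q(s,0)\big]ds=O(v^2).$$

The first integrand is monotone in $|v|$, and the second is Lipschitz in $v$. So this period changes the integral by

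$$-(j\ell)^{-2}\big[2\pi|v_j|+O(|\epsilon|+v_j^2)\big].$$

The sum over $j$ is $-|k|^{-1}|\epsilon|\log(1/|\epsilon|)+O(|\epsilon|)$, as required. □

**Proof of Lemma 3.2**

Let $s(\tau)=p(\tau n)/\tau^2\in[0,1]$. The function

$$\mathcal O(z)=\exp\Big(\frac{2z}{\pi i}\int_0^\infty\frac{\log s(x)}{x^2-z^2}\,dx\Big)$$

is bounded and outer in the upper half-plane. Its boundary values are $s\,e^{i(b\tau-\psi)}$, and $\mathcal O(iy)=1-\gamma y+o(y)$ as $y\downarrow0$.

Put $F=D_nW$ and $\varphi=F-\theta$. Then $\varphi$ has compact support, and

$$m:=\widehat{F'}=1-i\tau\hat\varphi=s\,\widehat{W'''}.$$

Since $\int W'''=1$ and $\int tW'''=0$, we have $m=1+O(\tau^2)$, and so $\int\varphi=0$. Use $|m|^2-1=\tau^2|\hat\varphi|^2+2\tau\operatorname{Im}\hat\varphi$ to obtain

$$\int(F^2-\theta)=\int\varphi^2+\int\varphi(t)\operatorname{sgn}t\,dt=\frac1{2\pi}\int\frac{|m|^2-1}{\tau^2}\,d\tau.$$

The function

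$$\tilde m=e^{-i\psi}m=\mathcal O\,e^{-ib\tau}\widehat{W'''}$$

is bounded and analytic in the upper half-plane, because $W'''$ is supported in $(b,\infty)$. Split

$$|m|^2-1=|\tilde m-1|^2+2(\operatorname{Re}\tilde m-1).$$

By Plancherel's theorem, the first term contributes $\|F-w\|^2$. By Poisson's formula, the second contributes

$$\frac1\pi\int\frac{\operatorname{Re}\tilde m-1}{\tau^2}\,d\tau=\lim_{y\downarrow0}\frac{\tilde m(iy)-1}{y}=b-\gamma.$$

The passage to the limit is justified by $\operatorname{Re}\tilde m-1=O(\tau^2)$. This proves (3).

By Theorem B.2, $(\tilde m-1)/\tau\in\mathbb H^2$. Adding $v\in C_0^\infty(b,\infty)$ to $W$ adds $-i\mathcal Oe^{-ib\tau}\widehat{v''}$ to this function. The functions $v''$ are dense in $L^2(b,\infty)$, since no nonzero affine function lies in that space. By Theorem B.2 again, the increments are dense in $\mathbb H^2$. Taking the real part of $v$ if necessary, we conclude that the infimum is zero.

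Every $D_nW$ vanishes on $(-\infty,b-1)$, so $w$ does too. Finally, differentiating (3) in the direction $v$ gives $\int wD_nv=0$. □

**Proof of Lemma 3.3**

First fix $n$ and $b$. Choose an admissible $W$ for which $q=D_nW-w$ has norm less than $\delta$. By Lemma 3.2, $q$ vanishes for $t<b-1$, and $D_nq=D_n^2W$ for $t>b$. In particular $D_nq=0$ for large $t$.

Write $d_iv=v(\cdot+n_i)-v$. If a cutoff $\zeta$ is supported where $D_nq=0$, testing against $\zeta^2q$ gives

$$\sum_i\|d_i(\zeta q)\|^2=\sum_i\int(d_i\zeta)^2\,q(t)\,q(t+n_i)\,dt.$$

Since $q\in L^2$, it follows that $d_iq$ has norm $o(S^{-1})$ on $[S-3,2S+3]$ as $S\to\infty$.

Let $\zeta_S$ be a smooth function of $t/S$, with values in $[0,1]$, equal to $1$ for $t\le S$ and to $0$ for $t\ge2S$. For large $S$ and $t>b$,

$$D_n^2W-D_n(\zeta_Sq)=\zeta_SD_nq-D_n(\zeta_Sq).$$

The right side is supported in $[S-1,2S+1]$ and is bounded by

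$$C\sum_i\Big(S^{-1}|q(t+n_i)-q(t-n_i)|+S^{-2}|q(t-n_i)|\Big).$$

Its norm is therefore $o(S^{-2})$.

Fix a large $S$, and take $q_1\in C_0^\infty(b-1,2S)$ close to $\zeta_Sq$ in $L^2$. Set

$$q_2=\zeta_*\,(1+t)^2\,(D_n^2W-D_nq_1),$$

where $\zeta_*$ is smooth, equals $1$ near $[b,\infty)$, and vanishes slightly to the left of $b$. Then (i)–(iii) hold at $(n,b)$.

The same $W$, $q_1$ and $\zeta_*$ work for all nearby $(n,b)$, with $q_2$ given by the same formula. For the bound on $\|D_nW-w\|$, this follows from (3) and the continuity of $\gamma$. It also shows that $w-\theta$ depends continuously on $(n,b)$ in $L^2$. Conditions (i)–(iii) are preserved by convex combinations, so a finite partition of unity on each side completes the proof. □

**Proof of Lemma 4.1**

We have $\|[F]_h\|^2\le C\lambda_h\sup_y\|F(y,\cdot)\|^2$, so we may assume the profiles smooth.

Let $\Gamma=\partial\Lambda$ in case (C), and let $\Gamma$ be one face of $c$ in case (O). In both cases $[F]_h\approx\chi_hgF^\sharp$, where the right side is taken along $\Gamma$ only. Indeed, in case (O), Lemma 2.1(ii) bounds the squared norm of the difference by $O(h)$.

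Put $d\nu_h=h\lambda_h^{-1}g^21_{\{r>h\}}ds$ on $\Gamma$. For $B$ smooth on each closed side, we claim that

$$\int B(y)e_k(y)\,d\nu_h\to\begin{cases}\int B\,d\nu,&k=0,\\0,&k\ne0,\text{ under (I).}\end{cases}\tag{A.2}$$

In case (C), $\nu_h\to\nu$ in total variation. Under (I) and for $k\neq0$, the map $y\mapsto k\cdot y$ has nonzero derivative $\nu$-almost everywhere. It therefore sends $B\nu$ to an absolutely continuous measure, and the Riemann–Lebesgue lemma applies.

In case (O), $g^2$ equals $\kappa_v^2/r$ near a tip, up to an integrable function. This gives the claim for $k=0$. If $k\ne0$, $\kappa_v\ne0$ and (I) holds, then the phase is not stationary near $v$. One integration by parts bounds $\int_{r>h}Be_kr^{-1}ds$ there by a constant. The rest of the integral is also bounded, and we divide by $\log(1/h)$. This proves (A.2).

Fix $z\in\mathbb R^2$. Translating a layer by $hz$ replaces $t$ by $t+z\cdot n$. The error is $O(hr^{\alpha-3})$ on a strip of width $O(h)$, and $O(h^{\alpha-2})$ within distance $O(h)$ of the vertices. Its squared norm is $O(h^{2\alpha-2})$. By (4) and $dx=h(1+O(h))\,ds\,dt$,

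$$\lambda_h^{-1}\big\langle[F_1]_h(\cdot+hz),e_k[F_2]_h\big\rangle=\int B\,e_{-k}\,d\nu_h+o(1),\tag{A.3}$$

where

$$B(y)=\int F_1^\sharp(y,t+z\cdot n)\,\overline{F_2^\sharp(y,t)}\,e^{-2\pi it\,k\cdot n}dt.$$

Take $k=0$ and $F_1=F_2$. The left side of (A.3), as a function of $z$, is the characteristic function of the normalized spectral measure of $[F_1]_h$ in the variable $h\xi$. By Lévy's continuity theorem, these measures converge weakly to the image $\sigma$ of $(2\pi)^{-1}|\widehat{F_1^\sharp}|^2d\tau\,d\nu$ under $(y,\tau)\mapsto\tau n(y)$. The lines where $m$ may jump miss the origin, so they are $\sigma$-null. This proves the first assertion for equal profiles, and polarization gives the general case.

For $k\ne0$ and under (I), the expression (A.3) tends to zero, and its left side is bounded uniformly in $z$. Integration in $z$ proves the second assertion when $m$ is a Schwartz function. A general $m$ can be approximated by Schwartz functions in $L^2(\sigma)$, and the first assertion controls the difference. □

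**Proof of Lemma 4.2**

By Poisson summation and integration by parts,

$$h^2\sum_{L_h}\Phi_h-\int\Phi_h=\sum_{k\ne0}|2\pi k|^{-4}\int h^4\Delta^2\Phi_h\;e_k.$$

The integrals on the right are $O(\lambda_h)$, uniformly in $k$. Under (I), each of them is $o(\lambda_h)$, by (A.2) applied to each face. In case (O) the sides of the square contribute only $O(h)$. Dominated convergence finishes the proof. □

**Proof of Lemma 4.3**

Let $M=M_0+3$. Call $\{r\le3Rh\}$ the vertex zone, the rest of $\{\rho\le Mh\}$ the strip, and the rest of $\Lambda$ the bulk. Define $\varepsilon_h$ on these three sets, respectively, as

$$h^{\alpha-2},\qquad hr^{\alpha-3},\qquad h^2r^{\alpha-4},$$

and as zero elsewhere. Since $\alpha<2$, direct integration gives

$$\|\varepsilon_h\|^2+\|\varepsilon_h\|_h^2+\int\varepsilon_hr^{\alpha-2}+\int_{r\le3Rh}G^2=O(h^{2\alpha-2})=o(\lambda_h).\tag{A.4}$$

On a face, $u$ and $\nabla u$ vanish, so the Hessian of $u$ is $g\,n\otimes n$. Taylor's formula and Lemma 2.1 give, along the strip and for bounded $z$,

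$$h^{-2}U_h(y+hz)=\sum_{\rm faces}g(y)\,W(y,z\cdot n)+O(hr^{\alpha-3}).\tag{A.5}$$

The same bound holds after any fixed number of derivatives in $z$. Also $G=\sum_{\rm faces}g\,\theta(t)+O(\varepsilon_h)$ in the strip.

In the bulk, $U_h=u$ on the stencils involved. Therefore

$$\Psi_h-G=O(h^2r^{\alpha-4}),\qquad A_h^2U_h-f=O(h^2r^{\alpha-6}),\qquad\nabla^j\Psi_h=O(r^{\alpha-2-j}).$$

In the vertex zone, $\nabla^jU_h=O(h^{\alpha-j})$. Together with (A.4), these estimates prove (5).

Consider a site of $\Lambda_h$ in the strip. It has $t>b$, and (A.5) gives

$$A_h^2U_h-f=h^{-2}\big(gD_n^2W+O(\varepsilon_h)\big).$$

In the same way, $A_h[q_1]_h=h^{-2}(-gD_nq_1+O(\varepsilon_h))$. The opposite face of $c$ contributes to neither main term, since its coordinate is $-t<-b\le b-2$.

Combine Lemma 3.3(ii) with the estimates in the other two zones, using $\rho\le r$. We obtain

$$A_h^2(U_h-u_h)=-A_h[q_1]_h+(h+\rho)^{-2}\big([q_2]_h+O(\varepsilon_h)\big)\quad\text{on }\Lambda_h.$$

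Pair this with $U_h-u_h$ and apply Lemma 2.2:

$$\|A_h(U_h-u_h)\|_h\le\|[q_1]_h\|_h+C\|[q_2]_h\|_h+o(\lambda_h^{1/2}).$$

Here $C$ is the constant of that lemma, and does not depend on $\delta$.

On $c$ the profiles $q_i$ vanish for $t\le0$, so the two faces do not overlap. By (A.4), Lemma 4.2 applies to $\Phi_h=[q_i]_h^2$ with $H=\partial_t^4(q_i^2)$. Hence $\|[q_i]_h\|_h^2=O(\lambda_h)$. Under (I),

$$\|[q_i]_h\|_h^2=\|[q_i]_h\|^2+o(\lambda_h)\le\Big(N\delta^2\int d\nu+o(1)\Big)\lambda_h.$$

This proves (6). □

**Proof of Theorem 5.1**

Take $\delta=1$. Off $Z$ we may divide by $|\xi|^4$, so (5) gives

$$(1-P_h)G\approx\big(1_{Z^c}|\xi|^{-4}\big)(hD)[\partial_t^4F]_h-1_{Z^c}(hD)[F-\theta]_h.$$

The point $\tau n$ lies in $Z$ exactly when $|\tau|\le T=\pi/\max(|n_1|,|n_2|)$. For $\tau\ne0$,

$$\tau^{-4}\widehat{\partial_t^4F^\sharp}-\widehat{(F-\theta)^\sharp}=\widehat{\theta^\sharp}=\frac{iN}\tau.$$

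Expanding the square and using Lemma 4.1, we find

$$\frac{E_h^*}{\lambda_h}\to\frac1{2\pi}\iint_{|\tau|>T}\frac{N^2}{\tau^2}\,d\tau\,d\nu=N^2\int\frac{d\nu}{\pi T}.$$

This is the stated limit.

For the upper bound, use the aliasing formula $I_h\Psi_h=\sum_kP_h(e_k\Psi_h)$. With $m_k=|\xi|^{-4}1_{Z+2\pi k}$, it reads

$$I_h\Psi_h-G=P_h(\Psi_h-G)+\sum_{k\ne0}e_k\,m_k(hD)\big(h^4\Delta^2\Psi_h\big)-(1-P_h)G.\tag{A.6}$$

Since $\sum_{k\neq0}\|m_k\|_\infty<\infty$, (5) shows that this has norm $O(\lambda_h^{1/2})$. Finally,

$$\big|E_h^{1/2}-\|I_h\Psi_h-G\|\big|\le\|A_h(u_h-U_h)\|_h,\tag{A.7}$$

and the right side is $O(\lambda_h^{1/2})$ by Lemma 4.3. □

**Proof of Theorem 5.2**

Fix $\delta>0$. Since $U_h$ vanishes on $L_h\setminus\Lambda_h$,

$$V_h=2\langle f,U_h\rangle_h-\|\Psi_h\|_h^2+\|A_h(u_h-U_h)\|_h^2.\tag{A.8}$$

We have $|\nabla^2(fU_h)|\le C(h+r)^{\alpha-2}$ and $\int|U_h-u|=O(h^3)$. The midpoint rule therefore gives

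$$\langle f,U_h\rangle_h=\int fu+O(h^2)=V+O(h^2).$$

On $c$ the function $F$ vanishes for $t\le0$. By (A.4), (A.5) and the accompanying estimates, Lemma 4.2 applies to $\Phi_h=\Psi_h^2$ with $H=\partial_t^4(F^2)$. Thus $\|\Psi_h\|_h^2=\|\Psi_h\|^2+o(\lambda_h)$. Since $V=\|G\|^2$, the same estimates and (A.2) give

$$\|\Psi_h\|^2-V=\int(\Psi_h^2-G^2)=N\lambda_h\iint(F^2-\theta)\,dt\,d\nu+o(\lambda_h).$$

By (3), the integral in $t$ is within $\delta^2$ of $b-\gamma$. Insert this and (6) in (A.8). Letting $h\to0$ and then $\delta\to0$ proves the formula for $V_h$.

In (A.6) the last term is orthogonal to all the others. By (5), up to $o(\lambda_h)$, the inner product of two different remaining terms has the form $\langle m(hD)[F_1]_h,e_k[F_2]_h\rangle$ with $k\ne0$. Here $m$ is the product of one multiplier with a translate of the other by a vector of $2\pi\mathbb Z^2$. Lemma 4.1 shows that this inner product is $o(\lambda_h)$, and also evaluates the diagonal terms. The summability of $\|m_k\|_\infty$ lets us pass to the limit term by term:

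$$\frac{\|I_h\Psi_h-G\|^2}{\lambda_h}\to\frac1{2\pi}\int\left[\int_{|\tau|<T}\big|\widehat{F^\sharp}-\widehat{\theta^\sharp}\big|^2d\tau+\int_{|\tau|>T}\Big(\big|\widehat{F^\sharp}\big|^2+\big|\widehat{\theta^\sharp}\big|^2\Big)d\tau\right]d\nu.$$

Use (A.7), (6) and $\|F-w\|<\delta$, and let $\delta\to0$. Then $E_h/\lambda_h$ converges to the same expression with $w$ in place of $F$. For $\tau\ne0$, the transform of $w^\sharp$ is $ie^{i\psi}/\tau$ in case (C), and $2i\cos\psi/\tau$ in case (O). Substitution gives $K_1$ and $K_2$. □

**Proof of Corollary 5.1**

Under any coupling, the mean square error is at least $(V_h^{1/2}-V^{1/2})^2$. So Theorem 5.2 gives (i), and also the sufficiency in (ii).

For necessity, let $g_0$ be smooth and compactly supported in the interior of a side. Let $u$ equal $g_0(y)\rho^2/2$, cut off at a small distance from that side. Then $A^2u$ extends from $\Lambda$ to a test function $f$, and for this $f$ we have $g=g_0$. Hence $\int(\gamma-b)g_0^2\,ds=0$ for all such $g_0$, and $b=\gamma$ by continuity. □

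## Appendix B: Corner Singularities and Hardy Spaces

Near a vertex of opening $\omega\in(0,2\pi]$, straighten the sides by a map that is tangent to an isometry at the vertex. Use polar coordinates $(r,\varphi)$, with $|\varphi|<\omega/2$. The following result is due to Kondrat'ev [8]; see also Chapter 6 of [9] and Chapter 7 of [10].

**Theorem B.1** *Let $0<\beta<1$ be different from the real part of every root $z$ of*

$$\sin^2(z\omega)=z^2\sin^2\omega.$$

*Suppose that $u\in H_0^2(\Lambda)$, $A^2u=f$ and $r^{2-\beta}f\in L^2$. Near the vertex, $u$ is a finite combination of clamped biharmonic functions of the sector, plus a remainder. These functions have degree $1+z$, possibly with logarithms, where $z$ is a root with $0<\operatorname{Re}z<\beta$. Their coefficients are linear in $f$ and bounded by $C\|r^{2-\beta}f\|$. If $f$ is a test function, the derivatives of order $j$ of the remainder are $O(r^{1+\beta-j})$.*

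*For $\omega<2\pi$ there is no root with $0<\operatorname{Re}z\le1/2$. For $\omega=\pi/2$ there is none with $0<\operatorname{Re}z<1$. For $\omega=2\pi$ the only root in the latter strip is $1/2$. It carries no logarithms, and its functions are*

$$S_1=r^{3/2}\Big(\cos\frac{3\varphi}2+3\cos\frac\varphi2\Big),\qquad S_2=r^{3/2}\Big(\sin\frac{3\varphi}2+\sin\frac\varphi2\Big).$$

Let $\mathbb H^2$ be the Hardy space of the upper half-plane, that is, the Fourier image of $L^2(0,\infty)$. We use two results of Beurling and Smirnov; see Chapter II of [2].

**Theorem B.2** *If $\mathcal O$ is a bounded outer function, then $\mathcal O\,\mathbb H^2$ is dense in $\mathbb H^2$. If $m$ is bounded and analytic in the upper half-plane and $m(\tau)/\tau\in L^2(\mathbb R)$, then $m(z)/z\in\mathbb H^2$.*
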